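# Synergy without Frustration in Nonreciprocal Gaussian Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In weakly coupled linear networks with symmetric interactions and equal noise, synergy-dominance requires frustrated closed walks. We ask what happens if the weight of every closed walk is held fixed while the interactions are given a preferred direction. We answer this for long, stable Ornstein–Uhlenbeck chains with forward coupling $g$ and backward coupling $h$, where $0\le h\le g$. For $0<g+h<1$ the O-information of $N$ nodes is positive and of order $N$. For $g+h>1$ it equals $\omega N^2+o(N^2)$, and we express $\omega$ through a Dirichlet problem on a truncated ellipse. For every fixed loop weight $gh<1/4$, we prove that $\omega$ changes sign exactly once as $g$ increases, from redundancy to synergy. Both quadratic phases survive sufficiently weak feedback of bounded range and arbitrary signs. Directed networks can therefore be balanced and superextensively synergistic, or antibalanced and superextensively redundant.

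---

*Introduction.*—Pairwise interactions can produce statistical dependencies that are visible only in large groups of variables. The O-information $\Omega$ detects when such dependencies prevail: a system is synergy-dominated if $\Omega<0$ and redundancy-dominated if $\Omega>0$ [1]. Studies of three variables traced synergy to frustrated couplings [2] and to uncorrelated sources with a common target [3].

Caprioglio, Mediano and Berthouze [4] developed this into a theory for Gaussian systems of any size by expanding $\Omega$ in signed closed walks. For Ornstein–Uhlenbeck (OU) processes with weak symmetric couplings, they showed that synergy-dominance requires antibalanced interaction motifs. Abril-Bermúdez *et al.* [5] later found three-variable systems in which a shared environment produces synergy with balanced correlations.

The walk expansion suggests a test. Multiply every coupling $A_{ij}$ by $a^{i-j}$, with $a>1$. This changes no sign, no eigenvalue and no closed-walk weight. Can it turn a redundant network into a synergistic one?

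We solve this problem for the chain, which the transformation turns into the Hatano–Nelson model [6]. Such chains are known to amplify signals [7] and to develop long-range correlations [8]. To our knowledge, their O-information has not been determined. We compute it to leading order in the length and prove that there is a single transition to synergy. The results are nonperturbative and cover all stable loop weights.

*Notation and preliminaries.*—Consider the stationary process $d\mathbf X=(A-\mathbb I)\mathbf X\,dt+d\mathbf W$ on $N$ nodes, where $\mathbf W$ is a standard Wiener process. Its covariance is

$$\Sigma=\int_0^\infty e^{t(A-\mathbb I)}e^{t(A-\mathbb I)^{\mathsf T}}dt .$$

Put $K=\Sigma^{-1}$. The definition $\Omega=(N-2)H(\mathbf X)+\sum_i[H(X_i)-H(\mathbf X_{-i})]$ and Cramer's rule give

$$\Omega=\frac12\sum_i\ln\Sigma_{ii}-\frac12\sum_i\ln K_{ii}-\ln\det\Sigma. \tag{1}$$

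The *chain* has $A_{i+1,i}=g$ and $A_{i,i+1}=h$, with $0\le h\le g$, and no other couplings. Set $\tau=2\sqrt{gh}$. Every closed walk of length $2n$ has weight $(\tau/2)^{2n}$, and the spectral radius is $\tau\cos\frac{\pi}{N+1}$. We assume $\tau<1$ throughout.

The transformation above increases $g$ at fixed $\tau$. Along this path, $g+h>1$ exactly when

$$g>g_0:=\tfrac12\big(1+\sqrt{1-\tau^2}\big).$$

*Damped chains.*—Below this threshold, the sign of $\Omega$ is the one that structural balance predicts.

*Proposition 1*—If $0<g+h<1$ and $\sigma=\sqrt{1-(g+h)^2}$, then

$$\lim_{N\to\infty}\frac{\Omega}{N}=\ln\frac{1+\sigma}{2\sqrt\sigma}>0 .$$

The proof compares the chain with a ring. Complete proofs of all statements are in the Supplemental Material (SM).

*Amplifying chains.*—Now let $g+h>1$. The eigenvalues of $A$ fill the interval $\Lambda=[-\tau,\tau]$ with the arcsine law $\nu$, which is a point mass if $\tau=0$. Define

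$$z(s)=\tfrac12\big(s+\sqrt{s^2-\tau^2}\big),\qquad\text{so that}\qquad \ln|z(s)|=\int\ln|s-t|\,d\nu(t),$$

taking the branch with $z(s)\sim s$ at infinity. The set $\{|z(s)|<g\}$ is the interior of an ellipse with semi-axes $g\pm h$. Truncate it at the stability line:

$$D=\{s\in\mathbb C:\ |z(s)|<g,\ \operatorname{Re}s<1\}.$$

This convex domain contains $\Lambda$, and its boundary consists of an *arc* and a vertical *chord*.

Let $V$ be the harmonic function on $D$ with boundary values $\ln|z|$, extended by $\ln|z|$ outside $D$. Put

$$G=V-\ln|z|,\qquad J(\xi)=\inf_{s<-\tau}\big[G(s)+\xi\ln|z(s)|\big]\quad(0\le\xi\le1).$$

A matrix $E$ is a *perturbation of range $q$ and size $\varepsilon$* if it is real, $|E_{ij}|\le\varepsilon$, and $E_{ij}=0$ unless $-1\le j-i\le q$. This allows disorder in the existing couplings and decay rates, and new feedback links of either sign.

*Theorem 1*—If $\tau<1<g+h$, then

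$$\lim_{N\to\infty}\frac{\Omega}{N^2}=\omega:=\int V\,d\nu-\frac12\ln g_0-\int_0^1J(\xi)\,d\xi. \tag{2}$$

Moreover, for each $q$ and $\delta>0$ there are $\varepsilon>0$ and $N_0$ with the following property. For $N\ge N_0$, adding any perturbation of range $q$ and size $\varepsilon$ gives a stable network with $|\Omega/N^2-\omega|<\delta$.

To prove this, we represent each linear combination of nodes by its transfer function from the first node. Up to a factor $e^{o(N)}$, its standard deviation is the maximum modulus of that rational function on $\partial D$. Each term of Eq. (1) then becomes an extremal problem for rational functions. For $i/N\to\xi\in(0,1)$, we obtain

$$\frac{\ln\Sigma_{ii}}{2N}\to\xi\ln\frac g{g_0},\qquad \frac{\ln\det\Sigma}{N^2}\to\ln g-\int V\,d\nu,\qquad \frac{\ln K_{ii}}{2N}\to J(\xi)-\xi\ln g. \tag{3}$$

The last limit determines how well each node can be predicted from all the others. The tools are classical potential theory [9,10] and the saddle-point method. Rational extremal problems have previously been used to bound the singular values of solutions of Lyapunov equations [11].

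Our main result determines the sign of $\omega$.

*Theorem 2*—Fix $\tau\in[0,1)$. There is a finite $g_c>g_0$ such that $\omega>0$ for $g_0<g<g_c$ and $\omega<0$ for $g>g_c$. Furthermore,

$$\lim_{g\to\infty}\omega\le\frac{4\mathsf C}{\pi}-\ln2-\frac12<-0.026, \tag{4}$$

where $\mathsf C$ is Catalan's constant. For $\tau=0$ the limit equals $-\frac12(1-\ln2)$.

The proof turns on one number. Let $\beta$ be the probability that planar Brownian motion, started from $\nu$, leaves $D$ through the chord. It increases with $g$. A maximum principle shows that $\omega$ is positive while $\beta\le\frac12$. A reflection argument shows that $\omega$ is strictly decreasing once $\beta>\frac12$. These two ranges leave no gap, so the sign changes at most once, and Eq. (4) shows that it does change.

*Corollary 1*—Fix $\tau\in[0,1)$ and a gain $g>g_0$ with $g\ne g_c$. Add the feedback links $A_{i,i+2}=e$ to the chain. There is $\varepsilon>0$ such that, for $|e|\le\varepsilon$ and all large $N$:

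1. If $g>g_c$ and $e>0$, the underlying signed graph is balanced, and $\Omega\le-\frac12|\omega|N^2$.
2. If $g<g_c$ and $e<0$, the underlying signed graph is antibalanced, and $\Omega\ge\frac12\omega N^2$.

In the first case every edge is positive. In the second, positive edges join nodes of opposite parity and negative edges join nodes of equal parity, so every triangle is frustrated. The bounds follow from Theorems 1 and 2 with $\delta=|\omega|/2$.

The transition also has a reading with symmetric couplings. For $\tau>0$, rescale $X_i$ by $(\tau/2g)^i$, which leaves $\Omega$ unchanged. The result is a symmetric chain with coupling $\tau/2$ and noise amplitudes $(\tau/2g)^i$. Thus a long chain with arbitrarily weak positive couplings becomes synergy-dominated under a steep enough noise gradient. The necessary condition of Ref. [4] assumes both symmetry and equal noise, and neither assumption can be dropped.

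*The one-way chain.*—For $h=0$ the network has no closed walks, and no node has two inputs. Here Eq. (2) reduces to a single integral. With $\cos\phi=1/g$ and $\kappa=\pi/(\pi-\phi)$,

$$\omega=\frac12\ln g-\frac12\int_0^\phi\Big(w_1-\frac{w_\kappa^2}{w_1}\Big)d\theta,\qquad w_a(\theta)=\frac{a\sin a\phi}{\cos a\theta-\cos a\phi}. \tag{5}$$

At $g=2$ this gives $\omega=\frac12\ln2-\frac14$. Numerical quadrature, which no proof relies on, places the transition at $g_c\approx4.35$.

The case $g=2$ also provides an independent check. There $\det(2\Sigma)=1,2,7,42,429,\dots$ is the number of $N\times N$ alternating sign matrices. The known growth rate of these numbers agrees with Eq. (3) (SM, Sec. V).

*Conclusion.*—The closed walks of a directed network determine neither the sign of its O-information nor its order of growth. With all closed-walk weights fixed, a long chain passes from extensive redundancy to quadratic redundancy and then, at a single critical gain, to quadratic synergy. Observed synergy is therefore not by itself evidence of frustrated interactions.

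These results concern the linear model, in which variances grow exponentially along an amplifying chain. We have not treated saturation, forward shortcuts, the threshold $g+h=1$, or the rate of convergence in Eq. (2).

---

# Supplemental Material

Section I proves Proposition 1. Section II collects properties of $G$, which Secs. III and IV use to prove Theorems 1 and 2. Section V treats the one-way chain.

## I. Proof of Proposition 1

Let $\tilde A$ be the chain closed into a ring. It is normal, so its covariance is $\tilde\Sigma=(2\mathbb I-\tilde A-\tilde A^{\mathsf T})^{-1}$. Subtracting the two Lyapunov equations gives

$$\Sigma-\tilde\Sigma=\int_0^\infty e^{t(A-\mathbb I)}\big[(A-\tilde A)\tilde\Sigma+\tilde\Sigma(A-\tilde A)^{\mathsf T}\big]e^{t(A-\mathbb I)^{\mathsf T}}dt .$$

The bracket has bounded norm and rank at most four, and $\|A\|\le g+h<1$. Hence $\Sigma-\tilde\Sigma$ has bounded trace norm. Both covariances have spectra in a fixed compact subset of $(0,\infty)$, so the difference of their inverses also has bounded trace norm. Each term of Eq. (1) therefore changes by $O(1)$ when the chain is replaced by the ring.

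For the ring, let $f(\theta)=1-(g+h)\cos\theta$, and let $\langle\cdot\rangle$ denote the average over $\theta$. Then

$$\frac\Omega N\to\tfrac12\ln\langle1/f\rangle-\tfrac12\ln\langle f\rangle+\langle\ln f\rangle=-\tfrac12\ln\sigma+\ln\frac{1+\sigma}2.\qquad\blacksquare$$

## II. Properties of the potential

From now on $g>g_0$. Put $c=gh$, $r_0=\tau/2$ and $b(\zeta)=\zeta+c/\zeta$. The function $z$ inverts $b$ on $|\zeta|>r_0$. For $r>r_0$, the level set $|z|=r$ is the ellipse

$$b(re^{\mathrm i\alpha})=(r+c/r)\cos\alpha+\mathrm i\,(r-c/r)\sin\alpha .$$

On $\partial D$ we have $g_0\le|z|\le g$, and $z(1)=g_0$. If $\mathcal G_D$ denotes the Green function of $D$, then

$$G(s)=\int\mathcal G_D(s,t)\,d\nu(t)>0\qquad(s\in D).$$

The first lemma is an instance of the polarization method [12].

*Lemma 1*—Let $f_0$ be either $0$ or $\ln|z|$. Let $f$ be continuous on $\{|z|\le g\}$, symmetric under conjugation, and harmonic in $D$. Suppose that $f\ge f_0$, with equality where $\operatorname{Re}s\ge1$. If $f(b(re^{\mathrm i\alpha}))$ is nondecreasing in $\alpha\in[0,\pi]$ for $r=g$, then the same holds for every $r\in(r_0,g)$.

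*Proof*—Pull $f$ back to $\tilde f=f\circ b$ on the annulus $h\le|\zeta|\le g$, which is a disc if $h=0$. This function is harmonic on $\tilde D=b^{-1}(D)$, and $f_0\circ b$ depends only on $|\zeta|$.

Given $0\le\alpha_1<\alpha_2\le\pi$, let $\zeta\mapsto\zeta^*$ be the reflection exchanging $e^{\mathrm i\alpha_1}$ and $e^{\mathrm i\alpha_2}$. Let $\Pi$ be the side of the mirror line that contains $1$. For $\zeta\in\Pi$ we have $\operatorname{Re}\zeta^*\le\operatorname{Re}\zeta$, so the reflection maps $\tilde D\cap\Pi$ into $\tilde D$.

The difference $\tilde f(\zeta^*)-\tilde f(\zeta)$ is thus harmonic on $\tilde D\cap\Pi$. It vanishes on the mirror line. It is nonnegative on the boundary circles by hypothesis, since $b(he^{\mathrm i\alpha})=b(ge^{-\mathrm i\alpha})$ when $h>0$. It is also nonnegative wherever $\operatorname{Re}b(\zeta)\ge1$, because there $\tilde f(\zeta)=f_0(b(\zeta^*))\le\tilde f(\zeta^*)$.

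By the minimum principle, the difference is nonnegative on the whole half-annulus. Take $\zeta=re^{\mathrm i\alpha_1}$. $\blacksquare$

Write $u(r)=G(-b(r))$, so that $J(\xi)=\inf_{r>r_0}[u(r)+\xi\ln r]$. For $r_0<r<g$, put $k(r)=-ru'(r)$.

*Lemma 2*—(a) For $r_0<r<g$, the function $G(b(re^{\mathrm i\alpha}))$ is nondecreasing on $[0,\pi]$. It has a unique, nondegenerate maximum at $\alpha=\pi$.

(b) The function $k$ decreases strictly from $1$ to a limit $\xi_*>0$.

(c) For $\xi\le\xi_*$ we have $J(\xi)=\xi\ln g$. For $\xi_*<\xi<1$, the infimum is attained where $k(r)=\xi$, and $J(\xi)<\xi\ln g$.

*Proof*—Apply Lemma 1 to $V$. It shows that the harmonic function $\partial_\alpha(V\circ b)$ is nonnegative on the upper half of $\tilde D$, which is connected. This function is not identically zero, because on an ellipse with $g_0<r<g$, the function $G$ is positive inside $D$ and zero on the chord. It is therefore strictly positive.

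By symmetry it vanishes at $\alpha=\pi$, so Hopf's lemma gives $\partial_\alpha^2(V\circ b)<0$ there. This proves (a).

Harmonicity now gives $(r\partial_r)^2u>0$, so $k$ is strictly decreasing. Also,

$$1-k(r)=-(r-c/r)\,V'(-b(r))\to0\qquad(r\downarrow r_0),$$

where $V'$ is the derivative along the real axis. Hopf's lemma for $G$ at the boundary point $-b(g)$ gives $\xi_*>0$. This proves (b). Part (c) follows from (b), since $u=0$ for $r\ge g$. $\blacksquare$

## III. Step-by-step proof of Theorem 1

Fix $q\ge1$. Let $A$ be the chain plus a perturbation of range $q$ and size $\varepsilon_N\to0$. It suffices to prove stability for large $N$, and Eq. (2), for every such sequence. Indeed, a failure of the uniform statement would produce a sequence violating one of these.

### A. Characteristic polynomials

*Lemma 3*—For every $n\times n$ principal block $A'$ of $A$ on consecutive indices,

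$$|\det(s-A')|=e^{o(N)}|z(s)|^n .$$

The estimate is uniform in the block and locally uniform in $s\in\mathbb C\setminus\Lambda$.

*Proof*—Let $t_j$ be the ratio of the leading principal minors of $s-A'$ of orders $j$ and $j-1$. Since $A'$ is upper Hessenberg, expansion along the last column gives

$$t_1=s+O(\varepsilon_N),\qquad t_j=s-c/t_{j-1}+O(\varepsilon_N),$$

as long as the preceding $q$ ratios stay away from zero.

Without the perturbation,

$$t_j=z\,\frac{1-(c/z^2)^{j+1}}{1-(c/z^2)^j}.$$

These ratios stay away from zero and converge to $z$. The map $t\mapsto s-c/t$ is a contraction near its fixed point $z$, because $|c/z^2|<1$.

Fix a small disc about $z$. For large $N$, the perturbed ratios follow the unperturbed ones into this disc in a bounded number of steps, and contraction then keeps them there. All of this is uniform for $s$ in a compact set. Multiplying the ratios and shrinking the disc proves the claim. $\blacksquare$

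Let $\pi_n$ be the leading principal minor of $s-A$ of order $n$, and write $\chi=\pi_N=\prod_j(s-\lambda_j)$. The eigenvalues $\lambda_j$ are bounded. By Lemma 3 they eventually lie in any given neighbourhood of $\Lambda$, so the network is stable. Their empirical measure converges to $\nu$, since a measure on $\Lambda$ is determined by its logarithmic potential.

Put $\gamma_i=\prod_{l<i}A_{l+1,l}=g^ie^{o(N)}$ and $p_i=\pi_{i-1}/\gamma_i$. The Hessenberg form and the Cayley–Hamilton theorem for the leading block give $p_i(A)e_1=e_i$. By Lemma 3,

$$|p_i|=e^{o(N)}|z/g|^i. \tag{S1}$$

For $v\in\mathbb C^N$, define the transfer function

$$R_v(s)=v^{\mathsf T}(s-A)^{-1}e_1 .$$

Cramer's rule gives

$$\chi R_{e_i}=\gamma_i\det\big(s-A_{[i+1,N]}\big). \tag{S2}$$

Hence $v\mapsto\chi R_v$ is a bijection onto the polynomials of degree less than $N$. For a contour surrounding the spectrum, the holomorphic functional calculus gives

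$$v^{\mathsf T}e^{t(A-\mathbb I)}e_i=\frac1{2\pi\mathrm i}\oint R_v(s)\,p_i(s)\,e^{t(s-1)}ds. \tag{S3}$$

At $t=0$ the left side is $v_i$.

### B. The variance as a boundary norm

Write $\|R\|=\max_{\partial D}|R|$.

*Lemma 4*—(a) Uniformly in $v\ne0$, we have $(v^*\Sigma v)^{1/2}=e^{o(N)}\|R_v\|$.

(b) Let $\chi F$ be holomorphic in $D$, with $\limsup|F|\le1$ at $\partial D$. Then the sum of the principal parts of $F$ equals $R_v$ for some $v$, and $\|R_v\|\le e^{o(N)}$ uniformly in $F$.

*Proof*—Fix a small $\delta>0$, and let $\Gamma_\pm=(1\pm\delta)\partial D$. If $\chi F$ is holomorphic in a bounded convex domain $D'$ containing the spectrum, the maximum principle gives

$$|F(s)|\le\Big(\limsup_{\partial D'}|F|\Big)\exp\sum_j\mathcal G_{D'}(s,\lambda_j). \tag{S4}$$

Take $D'=D$ or $D'=(1+\delta)D$. For $s\in\Gamma_-$ and large $N$, the sum is at most $\vartheta N$, where $\vartheta\to0$ as $\delta\to0$. Combining this with the maximum principle in the exterior gives

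$$\max_{\Gamma_+}|R_v|\le\|R_v\|\le\max_{\Gamma_-}|R_v|\le e^{\vartheta N}\max_{\Gamma_+}|R_v|. \tag{S5}$$

Next, note that

$$v^*\Sigma v=\sum_i\int_0^\infty\big|v^{\mathsf T}e^{t(A-\mathbb I)}e_i\big|^2dt .$$

On $\Gamma_-$ we have $\operatorname{Re}s\le1-\delta$ and $|p_i|\le e^{o(N)}$. Equation (S3) therefore gives

$$v^*\Sigma v\le e^{o(N)}\max_{\Gamma_-}|R_v|^2 .$$

For the reverse bound, take $s\in\Gamma_+$. There are two cases.

* If $\operatorname{Re}s=1+\delta$, write $R_v(s)=\int_0^\infty e^{-t(s-1)}v^{\mathsf T}e^{t(A-\mathbb I)}e_1\,dt$. Cauchy–Schwarz gives $|R_v(s)|^2\le v^*\Sigma v/(2\delta)$.
* Otherwise $s$ lies at a fixed positive distance from the filled ellipse $\{g\zeta+h\bar\zeta:|\zeta|\le1\}$. This ellipse contains the numerical range of the unperturbed chain, and the perturbation has norm at most $(q+2)\varepsilon_N$. So $\|(s-A)^{-1}\|$ is bounded. Since $\Sigma\succeq\mathbb I/(2\|A-\mathbb I\|)$, we get $|R_v(s)|^2\le C_\delta\,v^*\Sigma v$.

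Part (a) now follows from Eq. (S5) by letting $N\to\infty$ and then $\delta\to0$.

For (b), the sum of the principal parts has the form $P/\chi$ with $\deg P<N$, so it equals some $R_v$. On $\partial D$ it is given by

$$R_v(s)=\frac1{2\pi\mathrm i}\oint_{\Gamma_-}\frac{F(t)}{s-t}\,dt .$$

By Eq. (S4), its modulus is at most $C_\delta e^{\vartheta N}$. Let $N\to\infty$ and then $\delta\to0$. $\blacksquare$

### C. Variances and determinant

Equation (S2) and Lemma 3 give $|R_{e_i}|=e^{o(N)}|g/z|^i$ on $\partial D$. Since $\min_{\partial D}|z|=g_0$, Lemma 4 yields

$$\tfrac12\ln\Sigma_{ii}=i\ln(g/g_0)+o(N) \tag{S6}$$

uniformly in $i$.

For the determinant, let $\chi_n=\prod_{j\le n}(s-\lambda_j)$, and define $y_n$ by $R_{y_n}=1/\chi_n$. By Eq. (S2), the matrix with columns $y_n$ is triangular with diagonal entries $1/\gamma_n$. Gram–Schmidt orthogonalization gives

$$\det\Sigma=\prod_n\gamma_n^2d_n^2,$$

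where $d_n$ is the distance from $y_n$ to the span of $y_1,\dots,y_{n-1}$ in the norm defined by $\Sigma$. By Lemma 4(a),

$$d_n=e^{o(N)}\min\big\{\|P/\chi_n\|:\ \deg P<n,\ P(\lambda_n)=1\big\}.$$

Let $L(s,t)=\mathcal G_D(s,t)+\ln|s-t|$, which is symmetric and continuous on $D\times D$. The function $L_n=\sum_{j\le n}L(\cdot,\lambda_j)$ is harmonic in $D$, with boundary values $\ln|\chi_n|$. The maximum principle for $\ln|P|-L_n$ shows that the minimum is at least $e^{-L_n(\lambda_n)}$.

Conversely, choose a holomorphic $\Psi_n$ with real part $L_n$, and apply Lemma 4(b) to $e^{\Psi_n}/\chi_n$. Its principal parts sum to a function $P/\chi_n$ of norm at most $e^{o(N)}$, with $\deg P<n$ and $|P(\lambda_n)|=e^{L_n(\lambda_n)}$.

Thus $\ln d_n=-L_n(\lambda_n)+o(N)$ uniformly in $n$. Using the symmetry of $L$ and the identity $\int L(s,t)\,d\nu(t)=V(s)$, we conclude that

$$\ln\det\Sigma=N^2\ln g-\sum_{j,n}L(\lambda_n,\lambda_j)+o(N^2)=N^2\Big(\ln g-\int V\,d\nu\Big)+o(N^2). \tag{S7}$$

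### D. Diagonal of the precision matrix

Let $i/N\to\xi\in(0,1)$. We use the variational formula

$$K_{ii}=\max_{v\ne0}\frac{|v_i|^2}{v^*\Sigma v}.$$

*Upper bound.* Apply the maximum principle to $\ln|\chi R_v|-NV$ inside $D$, and to $R_v$ outside $D$. With Lemma 3, this gives

$$|R_v|\le e^{NG+o(N)}\|R_v\|$$

on each fixed ellipse $|z|=r>r_0$. Integrate Eq. (S3) over this ellipse at $t=0$. By Eq. (S1) and Lemma 2(a),

$$|v_i|\le\|R_v\|\exp\big(N[u(r)+\xi\ln(r/g)]+o(N)\big).$$

Lemma 4(a) and optimization over $r$ give

$$\limsup\frac{\ln K_{ii}}{2N}\le J(\xi)-\xi\ln g .$$

*Lower bound.* Fix $r\in(r_0,g)$ with $k(r)\ge\xi$. Put $\eta=\xi/k(r)\in(0,1]$ and $m=\lfloor(1-\eta)N\rfloor$. Let $\Phi$ be holomorphic in $D$ and real on the real axis, with $\operatorname{Re}\Phi=V$. Consider

$$F=e^{\eta N\Phi}\,\pi_m/\chi .$$

By Lemma 3, $|F|=e^{o(N)}$ at $\partial D$. Lemma 4 then supplies a vector $v$ with $v^*\Sigma v\le e^{o(N)}$ such that $F-R_v$ is holomorphic in $D$. For any contour in $D$ that surrounds the spectrum,

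$$v_i=\frac1{2\pi\mathrm i}\oint Fp_i\,ds .$$

Locally uniformly in $D\setminus\Lambda$,

$$\frac1N\ln|Fp_i|\to\psi:=\eta G+\xi\ln|z/g| .$$

By the choice of $\eta$ and by conjugation symmetry, $s_0=-b(r)$ is a critical point of $\psi$.

Take as contour the boundary of $\{|z|<r,\ \operatorname{Re}s<1-\delta\}$. Here $\delta<1-\tau$ is chosen so small that $G<u(r)$ on the line $\operatorname{Re}s=1-\delta$. By this choice and Lemma 2(a), the restriction of $\psi$ to the contour has a unique, nondegenerate maximum at $s_0$.

Near $s_0$, write $Fp_i=\pm e^{N\varphi_N}$, with $\varphi_N$ holomorphic and real on the real axis. Since $\operatorname{Re}\varphi_N\to\psi$, the functions $\varphi_N$ converge together with their derivatives. Hence $\varphi_N$ has a real critical point $-b(r_N)$ with $r_N\to r$.

Replace $r$ by $r_N$ in the contour, and parametrize it near this point by $s=-b(r_Ne^{\mathrm i\alpha})$. Then

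$$\varphi_N(s)=\varphi_N(-b(r_N))-a_N\alpha^2+O(|\alpha|^3),\qquad a_N\to a>0,$$

with a uniform error term. The factor $ds/d\alpha$ is bounded away from zero. Outside any fixed neighbourhood of $s_0$, the integrand is exponentially smaller than $e^{N\psi(s_0)}$. Laplace's method gives $|v_i|=e^{N\psi(s_0)+o(N)}$, and so

$$\liminf\frac{\ln K_{ii}}{2N}\ge\eta\,u(r)+\xi\ln(r/g).$$

If $\xi>\xi_*$, choose $r$ with $k(r)=\xi$. If $\xi\le\xi_*$, let $r\uparrow g$. By Lemma 2(c), the bound obtained in both cases is $J(\xi)-\xi\ln g$. This proves the last limit in Eq. (3).

Finally, $1/\Sigma_{ii}\le K_{ii}\le2\|A-\mathbb I\|$, so $N^{-1}\ln K_{ii}$ is uniformly bounded. Dominated convergence gives

$$\frac1{2N^2}\sum_i\ln K_{ii}\to\int_0^1J\,d\xi-\frac12\ln g .$$

Substituting this and Eqs. (S6) and (S7) into Eq. (1) proves Eq. (2). $\blacksquare$

## IV. Step-by-step proof of Theorem 2

Fix $\tau$, and indicate dependence on $g$ by a subscript. The function $z$ and the measure $\nu$ do not depend on $g$.

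Let $\mu_g(s)$ be the harmonic measure of the chord in $D_g$, seen from $s$, and put $\beta(g)=\int\mu_g\,d\nu$. By the maximum principle, $\beta$ is nondecreasing. As $g\downarrow g_0$ the chord shrinks to the point $1\notin\Lambda$, and comparison with the half-plane shows that $\beta\to0$. Hence

$$g_1:=\sup\{g>g_0:\beta(g)\le\tfrac12\}>g_0 .$$

### A. Redundancy below $g_1$

Comparing boundary values gives $V\ge\ln g-\mu_g\ln(g/g_0)$ in $D_g$. Lemma 2(c) gives $\int_0^1J\,d\xi<\frac12\ln g$. Therefore

$$\omega(g)>\big(\tfrac12-\beta(g)\big)\ln(g/g_0),$$

and $\omega>0$ on $(g_0,g_1)$.

### B. Monotonicity above $g_1$

Let $\bar g=ge^{-\epsilon}>g_0$ with $\epsilon>0$, and put

$$\Delta=V_g-V_{\bar g}=G_g-G_{\bar g}.$$

This function is nonnegative, because Green functions increase with the domain. It is harmonic in $D_{\bar g}$, vanishes where $\operatorname{Re}s\ge1$, and equals $G_g$ where $|z|\ge\bar g$.

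Since $V_g\le\ln g$ in $D_g$, we have $G_g\le\epsilon$ where $|z|\ge\bar g$. Thus $0\le\Delta\le\epsilon$ everywhere, and $0\le J_g-J_{\bar g}\le\epsilon$. In particular, $\omega$ is continuous.

Put $M=\int\Delta\,d\nu$ and $\xi_1=k_g(\bar g)$, and let $\xi_*$ refer to $g$. On the arc of $D_{\bar g}$, Lemma 2 gives $\Delta\le u_g(\bar g)\le\epsilon\xi_1$. Since $\Delta$ vanishes on the chord,

$$M\le\big(1-\beta(\bar g)\big)\,\epsilon\,\xi_1. \tag{S8}$$

By Lemma 2(a), $\Delta$ satisfies the hypotheses of Lemma 1 on $D_{\bar g}$, with $f_0=0$. So its maximum on each ellipse $|z|=r\le\bar g$ is attained at $-b(r)$. The maximum principle on $D_{\bar g}\cap\{|z|<r\}$, which contains $\Lambda$, then gives

$$\Delta(-b(r))\ge M\qquad(r_0<r\le\bar g). \tag{S9}$$

We now bound $J_g-J_{\bar g}$ from below on three ranges of $\xi$.

* For $\xi_1\le\xi<1$, the infimum defining $J_g$ is attained at some $r\le\bar g$. By Eq. (S9), the difference is at least $M$.
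* For $\xi_*<\xi<\xi_1$, the difference is nonnegative.
* For $\xi\le\xi_*$, we have $J_g=\xi\ln g$ and $J_{\bar g}\le\xi\ln\bar g$. The difference is at least $\epsilon\xi$.

Inserting these bounds into Eq. (2) and using Eq. (S8) gives

$$\omega(g)-\omega(\bar g)\le M\xi_1-\tfrac12\epsilon\xi_*^2\le\epsilon\Big[\big(1-\beta(\bar g)\big)\xi_1^2-\tfrac12\xi_*^2\Big].$$

Suppose $g>g_1$. As $\epsilon\downarrow0$, we have $\xi_1\to\xi_*>0$, while $\beta(\bar g)$ stays above a constant greater than $\frac12$. The right side is therefore negative for all small $\epsilon$.

It follows that on any compact subinterval of $[g_1,\infty)$, the continuous function $\omega$ attains its maximum only at the left endpoint. Hence $\omega$ is strictly decreasing on $[g_1,\infty)$.

### C. Synergy at large gain

As $g\to\infty$, the domains $D_g$ exhaust the half-plane $\operatorname{Re}s<1$. Its Green function with a real pole $t$ is $\ln|(2-s-t)/(s-t)|$. Hence, locally uniformly on the half-plane,

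$$V_g(s)\uparrow V_\infty(s)=\int\ln|2-s-t|\,d\nu(t)=\ln|z(2-s)| .$$

Define $u_\infty$ and $J_\infty$ from $V_\infty$ as before, and fix $0<\xi<1$. We have $J_g\le J_\infty$ and $u_g(r)+\xi\ln r\ge\xi\ln r$. These bounds confine the minimizing $r$ to a bounded set independent of $g$, so $J_g(\xi)\uparrow J_\infty(\xi)$. By monotone convergence, we may pass to the limit in Eq. (2).

Since $b(r+2)\le b(r)+2$, we have $z(2+b(r))\ge r+2$. Therefore

$$J_\infty(\xi)\ge\min_{r>0}\big[\ln(1+2/r)+\xi\ln r\big]=\xi\ln2-\xi\ln\xi-(1-\xi)\ln(1-\xi).$$

Integrating gives

$$\int_0^1J_\infty\,d\xi\ge\tfrac12(1+\ln2), \tag{S10}$$

with equality when $\tau=0$.

For the remaining terms, let $t$ and $t'$ be independent with law $\nu$. For $n\ge1$, put $m_n=4^{-n}\binom{2n}n\le\frac12$. The moments of order $2n$ of $t$ and of $(t+t')/2$ are $m_n\tau^{2n}$ and $m_n^2\tau^{2n}$, respectively. Expanding the logarithms gives

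$$\int V_\infty\,d\nu-\tfrac12\ln g_0=\mathbb E\ln(2-t-t')-\tfrac12\mathbb E\ln(1-t)=\ln2+\sum_{n\ge1}\frac{m_n(\frac12-m_n)}{2n}\,\tau^{2n}.$$

The coefficients are nonnegative, so this expression is at most its value at $\tau=1$. That value is $4\mathsf C/\pi-\frac12\ln2$, by the classical square-lattice integral

$$\frac1{\pi^2}\int_0^\pi\!\!\int_0^\pi\ln(4-2\cos x-2\cos y)\,dx\,dy=\frac{4\mathsf C}\pi=1.1662\ldots$$

Combining this with Eq. (S10) proves Eq. (4). For $\tau=0$ the limit is exactly $\ln2-\frac12(1+\ln2)=-\frac12(1-\ln2)$.

By step A, the negative limit forces $g_1<\infty$. Thus $\omega$ is continuous, positive on $(g_0,g_1)$, strictly decreasing on $[g_1,\infty)$, and eventually negative. It has exactly one zero $g_c$, and it changes sign there. $\blacksquare$

## V. The one-way chain

Let $h=0$. Then $z(s)=s$, $g_0=1$ and $G=\mathcal G_D(\cdot,0)$.

Since $r\frac{d}{dr}V(-r)=1-k(r)$ and $V(-g)=\ln g$,

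$$V(0)=\ln g-\int_0^g(1-k)\frac{dr}r .$$

By Lemma 2(c), $J(0)=0$ and $J'(\xi)$ is the logarithm of the minimizing radius. Integration by parts and Fubini's theorem give

$$\int_0^1J\,d\xi=\frac12\ln g-\frac12\int_0^g(1-k)^2\frac{dr}r .$$

Hence

$$\omega=\frac12\ln g-\frac12\int_0^g(1-k^2)\frac{dr}r. \tag{S11}$$

The strip $-\phi/2<\operatorname{Re}\alpha<\pi/2-\phi$ is mapped conformally onto $D$ and onto the unit disc by

$$s=\frac{g\sin\alpha}{\sin(\alpha+\phi)}\qquad\text{and}\qquad\zeta=\frac{\sin\kappa\alpha}{\sin\kappa(\alpha+\phi)},$$

respectively. Both maps send $0$ to $0$, so $G=-\ln|\zeta|$.

The segment $s=-r$, $0<r<g$, corresponds to $\alpha=(\theta-\phi)/2$ with $0<\theta<\phi$. Along it, $d\ln r=-w_1\,d\theta$ and $dG=w_\kappa\,d\theta$. So $k=w_\kappa/w_1$, and Eq. (S11) becomes Eq. (5).

At $g=2$ we have $\phi=\pi/3$ and $\kappa=3/2$. The integrand in Eq. (5) is then $\sqrt3/(4\cos^2\frac\theta2)$, and its integral is $\frac12$.

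For the check on the determinant, let $\alpha\to0$ in the two maps. This gives

$$\ln g-V(0)=\ln\frac{\kappa\sin\phi}{\sin\kappa\phi},$$

which equals $\ln(3\sqrt3/4)$ at $g=2$.

On the other hand, at $g=2$ the Lyapunov equation shows that the entries of $2\Sigma$, indexed from zero, have generating function $1/[(1-xy)(1-x-y)]$. Multiplying by $(1-x)(1-y+y^2)/(1-y)$ preserves all leading principal minors, by the product rule of Ref. [14]. The product is the generating function of $\delta_{ij}+\binom{i+j}{j-1}$. The determinant of this matrix is known [13,14], and it gives

$$\det(2\Sigma)=\prod_{j=0}^{N-1}\frac{(3j+1)!}{(N+j)!}=\Big(\frac{3\sqrt3}4\Big)^{N^2+o(N^2)}.$$

This is the number of $N\times N$ alternating sign matrices, and its growth agrees with Eq. (3).
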